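\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ti}{2\rightarrow\infty}
\newcommand{\Lp}{\mathscr{L}_{\tau}}
\newcommand{\Dp}{\mathscr{D}_{\tau}}
\newcommand{\one}{\mathbf{1}}

\title{\bf An elementary proof of consistency for regularized spectral clustering in the degree-corrected mixed membership model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-RSC estimates the community memberships of a network from the leading eigenvectors of its regularized Laplacian matrix. We give a short, self-contained proof of the node-wise error bound stated for this method by Qing and Wang under the degree-corrected mixed membership (DCMM) model. The only probabilistic step is one moment count, which controls the degrees, the spectral norm of the noise and the rows of the eigenvectors together. No leave-one-out construction, matrix concentration inequality or Davis--Kahan theorem is used, and the corner search is analyzed directly. The proof gives a smaller bound than the original one and holds for every regularizer $\tau\geq0$.
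\end{abstract}

\section{Introduction}

Nodes of a real network differ in popularity, and many of them take part in several communities. The degree-corrected mixed membership (DCMM) model of \citet{JKL} describes both features. \citet{QW} proposed a spectral method for this model, called Mixed-RSC, and their main result (Theorem 3.6 there) bounds its error at every node. The purpose of this paper is to prove that result by elementary means.

Let $A$ be the symmetric adjacency matrix of a network with $n\geq 2$ nodes and $K$ communities. Node $i$ has a degree parameter $\theta(i)\in(0,1]$ and a membership vector $\pi_i$, a row of $K$ nonnegative numbers with sum one. Let $\Theta$ be the diagonal matrix of the $\theta(i)$, let $\Pi$ have rows $\pi_i$, and let $P\in[0,1]^{K\times K}$ be symmetric. Under $DCMM(n,P,\Theta,\Pi)$, the entries $A(i,j)$, $i\leq j$, are independent Bernoulli variables with means $\Omega(i,j)$, where
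\[
\Omega=\Theta\Pi P\Pi'\Theta .
\]
Our proofs apply without change if the diagonal of $A$ is set to zero. As in \citet{QW}, the model includes two identifiability conditions:
\begin{itemize}
\item[(I1)] $P$ is nonsingular and has unit diagonal;
\item[(I2)] for every $k$, some node $i$ is \emph{pure} in community $k$, meaning that $\pi_i(k)=1$.
\end{itemize}

We briefly review the closest work. \citet{MSC} found the cone formed by the rows of the population eigenvectors, and designed and analyzed the SVM-cone algorithm for locating its corners. \citet{QW} combined that analysis with the matrix Bernstein inequality, the Davis--Kahan theorem and a row-wise eigenvector bound from \citet{CCFM}. The last result is proved by a leave-one-out argument and concerns noise with independent entries, whereas the entries of a Laplacian matrix are coupled through the degrees. \citet{KW} dealt with this coupling by a more elaborate leave-one-out argument, in their study of a different estimator. \citet{Fan} and \citet{PH} obtained limit laws for eigenvectors of generalized Laplacian matrices.

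A second approach to row-wise bounds expands the eigenvectors in a Neumann series and counts walks. It was used by \citet{EKYY} and developed by \citet{EBW}, whose blockmodel result needs degrees of order at least $\log^{c}(n)$ with $c>2$. \citet{CTP} gave a matrix form of the series. For non-symmetric noise with independent entries, \citet{CCF} took the total length of the walks to be of order $\log(n)$, as we do. We follow this approach. We also write the Laplacian eigenvalue equation as a generalized eigenvalue problem, a standard step used in this setting by \citet{DLS}.

This paper simplifies the proof in three ways. First, in the generalized eigenvalue problem the random degrees enter linearly, and their only effect on the walk count is to let the walks branch. The count does not depend on the branching, so the coupling between entries needs no separate treatment. Second, the same count bounds the degrees and the spectral norm, and the equation behind the series also aligns the sample and population eigenvectors. This replaces all the concentration and eigenvector perturbation theorems above. Third, we analyze SVM-cone through two weighted sums, without estimating its normal vector.

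Notations: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_1$ is the $l_1$ norm. For a matrix $X$, we write $X'$ for its transpose, $X(i,:)$ for its $i$-th row, $\kappa(X)$ for its condition number and $\|X\|_{\ti}=\max_i\|X(i,:)\|$. Note that $\|XY\|_{\ti}\leq\|X\|_{\ti}\|Y\|$. Eigenvalues $\lambda_k(X)$ are ordered by decreasing magnitude. The $e_i$ are the standard basis vectors and $\one$ is the all-ones vector. The subscripts $\max$ and $\min$ indicate the extreme entries of a vector. We fix $a>0$, and $C,c$ denote positive constants that depend only on $a$.

\section{Methodology}

\subsection{The Ideal Cone}

Let $\mathscr{D}$ be the diagonal matrix of the row sums of $\Omega$, with extreme diagonal entries $\delta_{\min}$ and $\delta_{\max}$. For $\tau\geq0$, put $\Dp=\mathscr{D}+\tau I$ and $\tilde\Theta=\Dp^{-1/2}\Theta$, and let $\tilde\theta$ be the diagonal of $\tilde\Theta$. The population Laplacian matrix
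\[
\Lp=\Dp^{-1/2}\Omega\Dp^{-1/2}=\tilde\Theta\Pi P\Pi'\tilde\Theta
\]
has rank $K$. Write $\lambda_K=\lambda_K(\Lp)$. Our bounds involve only a noise-to-signal ratio and a measure of imbalance:
\[
\varepsilon=\frac{\sqrt{\delta_{\max}\log(n)}}{(\tau+\delta_{\min})|\lambda_K|},
\qquad
q=\frac{\tilde\theta_{\max}}{\tilde\theta_{\min}}\sqrt{K\kappa(\Pi'\Pi)}\ \geq1 .
\]
Write $\Lp=VEV'$, where $V\in\mathbb{R}^{n\times K}$ has orthonormal columns and $E$ is symmetric. We do not require $E$ to be diagonal, so $V$ may be rotated freely. Put $s_i=V(i,:)/\|V(i,:)\|$. The next lemma restates the cone structure of \citet{MSC} and \citet{QW}, with the estimates that we need.

\begin{lem}\label{cone}
Under $DCMM(n,P,\Theta,\Pi)$, there are an invertible matrix $Q$ with unit rows $Q_1,\dots,Q_K$ (the corners) and a diagonal matrix $J$ with positive entries $J_1,\dots,J_K$ such that:
\begin{itemize}
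\item[(1)] $s_i=y_iQ$, where $y_i\geq0$ and $y_iJ$ is a positive multiple of $\pi_i$. In particular $\|y_i\|_1\geq1$, and $s_i=Q_k$ if $i$ is pure in community $k$. Moreover $J_k^2=Q_kEQ_k'$.
\item[(2)] $\|Q^{-1}\|\leq q/\sqrt K$, $\ \kappa(J)\leq q$, $\ \|E\|\leq q^2\min_kJ_k^2$, $\ \|V\|_{\ti}\leq q^2\min_i\|V(i,:)\|$, and $|\lambda_K|\geq\tilde\theta_{\min}^2|\lambda_K(P)|\lambda_K(\Pi'\Pi)$.
\item[(3)] Let $g=(QQ')^{-1}\one$, $\eta=\min_kg(k)$ and $b=(\one'g)^{-1/2}$. Then $\eta\geq1$, $b\geq1/q$, and $\|Q_k-Q_l\|\geq\sqrt2\,b$ for $k\neq l$.
\end{itemize}
\end{lem}

By part (1), $\pi_i$ is obtained by scaling $s_iQ^{-1}J$ to have sum one. Mixed-RSC applies this formula to sample quantities.

\subsection{The algorithm: Mixed-RSC}\label{alg}

Given $A$, $K$ and $\tau$, the method of \citet{QW} is as follows. Steps 2 and 3 are the SVM-cone algorithm.
\begin{enumerate}
\item Let $D$ be the diagonal matrix of the row sums of $A$, $D_\tau=D+\tau I$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$. Let the diagonal matrix $\hat E$ hold the $K$ eigenvalues of $L_\tau$ of largest magnitude, and let $\hat V$ hold corresponding orthonormal eigenvectors. Put $\hat s_i=\hat V(i,:)/\|\hat V(i,:)\|$.
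\item Compute $\hat b=\max_{\|w\|\leq1}\min_i\hat s_iw$ and a maximizer $\hat w$.
\item For a width $\gamma\geq0$, divide the rows in the slab $\{\hat s_i:\hat s_i\hat w\leq\hat b+\gamma\}$ into $K$ clusters by the K-means algorithm. Take one row from each cluster as the rows $\hat Q_1,\dots,\hat Q_K$ of $\hat Q$.
\item Let $\hat J$ be diagonal with entries $\hat J_k=(\hat Q_k\hat E\hat Q_k')^{1/2}$. Scale the rows of $\max(\hat V\hat Q^{-1},0)\hat J$ to have sum one, where the maximum is entrywise. The result is $\hat\Pi$, with rows $\hat\pi_i$.
\end{enumerate}
If a step is undefined, any membership matrix may be returned.

The statement of the original theorem leaves two choices in step 3 open, and we make them explicit.

\emph{The clustering.} The analysis of \citet{MSC}, on which the original proof rests, takes the clustering step to recover $K$ tight and well separated groups. Some such convention is needed, since a least-squares partition can split a very large group and absorb a very small one. We run the usual K-means iterations from farthest-first seeds \citep{Gon}: the first seed is arbitrary, and each new seed is a row farthest from the set of earlier seeds. Any other routine that recovers such groups would serve.

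\emph{The width.} The input $\gamma$ is meant to estimate the distance of the corners from the hyperplane. We denote that distance by $\gamma_*$: it is the least $\gamma\geq 0$ for which the slab contains a pure node of every community (put $\gamma_*=0$ if step 1 is undefined). We treat every $\gamma\geq\gamma_*$, and two choices in particular.
\begin{itemize}
\item The \emph{theoretical width} is the one in the result of \citet{MSC} that \citet{QW} invoke:
\[
\gamma_{\mathrm{th}}=\Big(\frac{4\|Q^{-1}\|}{\eta b^2}+2\Big)\max_i\|\hat s_i\hat V'-s_iV'\| .
\]
\item In practice, both papers raise $\gamma$ from zero until $K$ distinct clusters appear. We make this precise by stopping as soon as step 3 returns $K$ rows at mutual distances at least $\hat b$. We call this the \emph{adaptive width}.
\end{itemize}

\section{Theoretical analysis}

Let $W=A-\Omega$. The noise enters $L_\tau$ through the two matrices
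\[
F=\Dp^{-1/2}W\Dp^{-1/2},\qquad \Delta=\Dp^{-1}(D-\mathscr{D}).
\]
A \emph{word of length $k$} is a product of $k$ factors, each equal to $F$ or $\Delta$. The first lemma contains all the probability in this paper.

\begin{lem}\label{words}
Under $DCMM(n,P,\Theta,\Pi)$, suppose $\delta_{\max}\geq\log(n)$, and let $\xi=C\varepsilon|\lambda_K|$ with $C$ large enough. With probability at least $1-n^{-a}$, we have $\|F\|\leq\xi$, $\|\Delta\|\leq\xi$, and
\[
\|MV\|_{\ti}\leq\xi^k\|V\|_{\ti}\quad\text{for all $k\geq1$ and all words $M$ of length $k$.}
\]
\end{lem}

Summing a geometric series turns this into a bound on the eigenvectors.

\begin{lem}[Row-wise eigenvector error]\label{rows}
Under $DCMM(n,P,\Theta,\Pi)$, suppose $\varepsilon\leq c$ with $c$ small enough. With probability at least $1-n^{-a}$, there is an orthogonal matrix $\mathcal{O}$ such that
\[
\|\hat V-V\mathcal{O}\|\leq C\varepsilon,\quad
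\|\hat E-\mathcal{O}'E\mathcal{O}\|\leq C\varepsilon\|E\|,\quad
\|\hat V-V\mathcal{O}\|_{\ti}\leq C\varepsilon\|V\|_{\ti}.
\]
\end{lem}

The next two lemmas are deterministic. They carry the row-wise error through steps 2--3 and step 4, respectively.

\begin{lem}\label{corners}
Suppose $\|\hat s_i-s_i\|\leq\varpi$ for all $i$.
\begin{itemize}
\item[(1)] We have $|\hat b-b|\leq\varpi$ and $\gamma_*\leq2\varpi/(\eta b^2)\leq2q^2\varpi$.
\item[(2)] Let $\gamma\geq\gamma_*$ and $r=17q^3(\gamma+2\varpi)$, and suppose $r\leq1/(12q^2)$. With width $\gamma$, and also with the adaptive width, the rows returned in step 3 can be ordered so that $\|\hat Q_k-Q_k\|\leq r$ for all $k$.
\end{itemize}
\end{lem}

\begin{lem}\label{recon}
Let $r\leq1/(12q^2)$. Suppose $\|\hat s_i-s_i\|\leq r$ and $\|\hat Q_k-Q_k\|\leq r$ for all $i,k$, and $\|\hat E-E\|\leq r\|E\|$. Then step 4 is well defined and $\|\hat\pi_i-\pi_i\|_1\leq22q^2r$ for all $i$.
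\end{lem}

Together the lemmas give the error of Mixed-RSC. Below, $\mathcal{P}$ ranges over the $K\times K$ permutation matrices.

\begin{thm}\label{main}
Under $DCMM(n,P,\Theta,\Pi)$, for any $\tau\geq0$, the following holds with probability at least $1-n^{-a}$. We have $\gamma_*\leq Cq^4\varepsilon$, and
\[
\min_{\mathcal{P}}\max_{1\leq i\leq n}\|\hat\pi_i-\pi_i\mathcal{P}\|_1\leq
\begin{cases}
C(q^5\gamma+q^7\varepsilon)&\text{for every width }\gamma\geq\gamma_*,\\
Cq^9\varepsilon&\text{for the adaptive width.}
\end{cases}
\]
\end{thm}

To recover the original statement, let $\pi_{\min}$ be the smallest column sum of $\Pi$, and let
\[
\mathcal{R}_n=\frac{\theta^{17}_{\max}(\tau+\delta_{\max})^{9}K^{7}\kappa^{4.5}(\Pi'\Pi)\lambda_{1}(\Pi'\Pi)\,\theta_{\max}\|\theta\|_{1}\sqrt{\log(n)}}{\theta^{20}_{\min}(\tau+\delta_{\min})^{9}|\lambda_{K}(P)|\,\pi_{\min}\,\lambda^{1.5}_{K}(\Pi'\Pi)} .
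\]

\begin{cor}[Theorem 3.6 of \citealp{QW}]\label{orig}
Under $DCMM(n,P,\Theta,\Pi)$, we have $q^{10}\varepsilon\leq\mathcal{R}_n$. Fix $\alpha,\beta>0$, and run Mixed-RSC with the theoretical width, the adaptive width, or any width with $\gamma_*\leq\gamma=O(\mathcal{R}_n/q^5)$. With probability at least $1-o(K^{4\beta}/n^{4\alpha-1})$, there is a permutation matrix $\mathcal{P}$ such that
\[
\max_{1\leq i\leq n}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|=O(\mathcal{R}_n).
\]
\end{cor}

\begin{rem}[Comparison to \citealp{QW}]
The original theorem assumes
\[
\frac{\log(n^\alpha K^{-\beta})}{\theta_{\max}\|\theta\|_1}\to0
\qquad\text{and}\qquad
|\lambda_K|\geq C\frac{\theta_{\max}\sqrt{n\log(n)}}{\tau+\delta_{\min}},
\]
and its proof also uses $\tau+\delta_{\min}\leq C\theta_{\max}\|\theta\|_1$. Corollary \ref{orig} does not assume these conditions: we need only that $\varepsilon$ is small, and otherwise the bound is trivial. All model parameters, including $K$, may vary with $n$. When $q$ is bounded, $\theta_{\max}\leq C\theta_{\min}$ and $\tau+\delta_{\max}\leq C(\tau+\delta_{\min})$, the error is $O\big(|\lambda_K(P)|^{-1}\sqrt{\log(n)/(n\theta_{\min}^2)}\big)$, as in their Corollary 3.8.
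\end{rem}

\begin{rem}[Comparison to Theorem 3.1 of \citealp{KW}]
That theorem gives each row of $\hat V$ its own bound, depending on $\theta(i)$, so it is finer than Lemma \ref{rows} under severe degree heterogeneity. It assumes balanced communities, a gap below the first eigenvalue, and a regularizer proportional to the average degree. Lemma \ref{rows} needs none of these, and its uniform bound is all that Corollary \ref{orig} requires.
\end{rem}

\section{Conclusion}

We have derived the node-wise consistency of Mixed-RSC from one moment count, a geometric series and the geometry of the Ideal Cone. The argument also covers a width computed from the data alone. We have not tried to optimize the powers of $q$.

\begin{thebibliography}{99}

\bibitem[Cape et~al.(2019)]{CTP}
Cape, J., Tang, M. and Priebe, C.~E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika} 106, 243--250.

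\bibitem[Chen et~al.(2021)]{CCF}
Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Annals of Statistics} 49. arXiv:1811.12804.

\bibitem[Chen et~al.(2020)]{CCFM}
Chen, Y., Chi, Y., Fan, J. and Ma, C. (2020). Spectral methods for data science: a statistical perspective. arXiv:2012.08496.

\bibitem[Deng et~al.(2020)]{DLS}
Deng, S., Ling, S. and Strohmer, T. (2020). Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780.

\bibitem[Eldridge et~al.(2018)]{EBW}
Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}. arXiv:1706.06516.

\bibitem[Erd\H{o}s et~al.(2013)]{EKYY}
Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law. \emph{Annals of Probability} 41. arXiv:1103.1919.

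\bibitem[Fan et~al.(2025)]{Fan}
Fan, J., Fan, Y., Lv, J., Yang, F. and Yu, D. (2025). Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. arXiv:2503.00640.

\bibitem[Gonzalez(1985)]{Gon}
Gonzalez, T.~F. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38, 293--306.

\bibitem[Jin et~al.(2017)]{JKL}
Jin, J., Ke, Z.~T. and Luo, S. (2017). Estimating network memberships by simplex vertex hunting. arXiv:1708.07852.

\bibitem[Ke and Wang(2022)]{KW}
Ke, Z.~T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

\bibitem[Mao et~al.(2018)]{MSC}
Mao, X., Sarkar, P. and Chakrabarti, D. (2018). Overlapping clustering models, and one (class) SVM to bind them all. In \emph{Advances in Neural Information Processing Systems} 31, 2126--2136.

\bibitem[Park and Hao(2026)]{PH}
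Park, J. and Hao, N. (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

\bibitem[Qing and Wang(2020)]{QW}
Qing, H. and Wang, J. (2020). Consistency of regularized spectral clustering in degree-corrected mixed membership model. arXiv:2011.12239.

\end{thebibliography}

\section*{Supplementary material}

All proofs are given here. Beyond basic linear algebra, they use only Markov's inequality and Weyl's inequality, which says that corresponding singular values of $X$ and $Y$ differ by at most $\|X-Y\|$. We also use the following consequence of the triangle inequality, valid for nonzero vectors in any norm:
\begin{equation}\label{normalize}
\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\leq\frac{2\|x-y\|}{\|y\|}.
\end{equation}

\appendix

\section{Ideal Cone}

\subsection{Proof of Lemma \ref{cone}}

\begin{proof}
The matrices $V$ and $\tilde\Theta\Pi$ have rank $K$ and the same column space, so $V=\tilde\Theta\Pi B$ with $B$ invertible. The identities $V'V=I$ and $VEV'=\Lp$ give
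\begin{equation}\label{B}
(BB')^{-1}=\Pi'\tilde\Theta^2\Pi,\qquad BEB'=P .
\end{equation}
The eigenvalues of $\Pi'\tilde\Theta^2\Pi$ lie between $\tilde\theta_{\min}^2\lambda_K(\Pi'\Pi)$ and $\tilde\theta_{\max}^2\lambda_1(\Pi'\Pi)$. Hence $\kappa(B)\leq q/\sqrt K$.

(1) Set $J_k=1/\|B(k,:)\|$, $Q=JB$ and $y_i=\pi_iJ^{-1}/\|\pi_iB\|$. Then $s_i=y_iQ$, and so $1=\|s_i\|\leq\|y_i\|_1$. By \eqref{B} and (I1), the matrix $QEQ'=JPJ$ has diagonal entries $J_k^2$.

(2) We have $1/\|B\|\leq J_k\leq\|B^{-1}\|$, so $\|Q^{-1}\|$ and $\kappa(J)$ are at most $\kappa(B)$. Since $\|P\|\leq K$, \eqref{B} gives $\|E\|\leq K\|B^{-1}\|^2\leq q^2J_k^2$. It also gives
\[
|\lambda_K|\geq|\lambda_K(P)|/\|B\|^2\geq\tilde\theta_{\min}^2|\lambda_K(P)|\lambda_K(\Pi'\Pi).
\]
Since $K^{-1/2}\leq\|\pi_i\|\leq1$, any two of the norms $\|V(i,:)\|=\tilde\theta(i)\|\pi_iB\|$ have ratio at most $(\tilde\theta_{\max}/\tilde\theta_{\min})\sqrt K\kappa(B)\leq q^2$.

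(3) The matrix $G=(QQ')^{-1}=J^{-1}\Pi'\tilde\Theta^2\Pi J^{-1}$ has nonnegative entries. Therefore
\[
g(k)\geq G(k,k)=\|Q^{-1}e_k\|^2\geq(Q_kQ^{-1}e_k)^2=1,
\]
and
\[
\|Q^{-1}\|^2\leq\operatorname{tr}(G)\leq\one'G\one=b^{-2}\leq K\|Q^{-1}\|^2\leq q^2 .
\]
Finally, $\sqrt2=\|(Q_k-Q_l)Q^{-1}\|\leq\|Q_k-Q_l\|/b$ for $k\neq l$.
\end{proof}

\section{Proof of consistency for Mixed-RSC}

Throughout this section, $t=\tau+\delta_{\min}$.

\subsection{Proof of Lemma \ref{words}}

\begin{proof}
\emph{The count.} Fix a node $i_0$, an integer $N\geq1$, and for each $h=1,\dots,N$ a ``parent'' $p(h)\in\{0,\dots,h-1\}$. We claim that
\begin{equation}\label{count}
\sum_{i_1,\dots,i_N}\Big|\mathbb{E}\prod_{h=1}^NW(i_{p(h)},i_h)\Big|\leq\Big(2\sqrt{N\max(N,\delta_{\max})}\Big)^N .
\end{equation}
Call step $h$ \emph{new} if $i_h\notin\{i_0,\dots,i_{h-1}\}$. The pairs $\{i_{p(h)},i_h\}$ of the new steps are distinct and off-diagonal. The corresponding entries of $W$ are centered, so by independence a term vanishes unless each of these pairs occurs at least twice in the product. Thus a nonzero term has $v\leq N/2$ new steps. Since $|W(i,j)|\leq1$ and $\mathbb{E}W(i,j)^2\leq\Omega(i,j)$, such a term is at most $\prod_{h\text{ new}}\Omega(i_{p(h)},i_h)$.

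Fix the set of new steps, for which there are at most $2^N$ choices, and sum this bound over $i_N,i_{N-1},\dots,i_1$ in that order. A new step contributes a row sum of $\Omega$, which is at most $\delta_{\max}$. Any other step has at most $N$ possible values. As $v\leq N/2$, we have $\delta_{\max}^vN^{N-v}\leq(N\max(N,\delta_{\max}))^{N/2}$, and \eqref{count} follows.

\emph{Short words.} Let $\ell=\lceil\log(n)\rceil$, let $M$ be a word of length $k\leq\ell$, and let $U$ be either $V$ or the $n\times n$ identity matrix. With $t_i=\Dp(i,i)\geq t$,
\[
e_i'F=\sum_j\frac{W(i,j)}{\sqrt{t_it_j}}\,e_j',\qquad
e_i'\Delta=\sum_j\frac{W(i,j)}{t_i}\,e_i' .
\]
Each factor thus selects an entry $W(i,j)$ at the current node $i$, after which $F$ moves to $j$ and $\Delta$ stays at $i$. Applying these formulas $k$ times gives
\[
e_{i_0}'MU=\sum_{i_1,\dots,i_k}u(i_1,\dots,i_k)\prod_{h=1}^kW(i_{p(h)},i_h),
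\]
where the parents depend only on $M$, and the $u(\cdot)$ are nonrandom row vectors of norm at most $t^{-k}\|U\|_{\ti}$.

Let $N=2mk$ be the least multiple of $2k$ with $N\geq(a+4)\ell$. Then $N\leq(a+6)\ell\leq C\log(n)\leq C\delta_{\max}$. Expand $\|e_{i_0}'MU\|^{2m}$ as a product of $m$ inner products, and list the $2m$ blocks of $k$ indices one after another. The result is a linear combination of the products in \eqref{count}, for one fixed choice of parents, with nonrandom coefficients of magnitude at most $t^{-N}\|U\|_{\ti}^{2m}$. Hence, for $\xi_0=C\sqrt{\delta_{\max}\log(n)}/t$ with $C$ large enough,
\[
\mathbb{E}\|e_{i_0}'MU\|^{2m}\leq\mathrm{e}^{-N}\big(\xi_0^k\|U\|_{\ti}\big)^{2m}.
\]
There are at most $2n\cdot2^{\ell+1}\leq\mathrm{e}^{4\ell}$ triples $(U,i_0,M)$. By Markov's inequality and a union bound, with probability at least $1-\mathrm{e}^{-a\ell}\geq1-n^{-a}$,
\begin{equation}\label{short}
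\|MU\|_{\ti}\leq\xi_0^k\|U\|_{\ti}\quad\text{for $U\in\{V,I\}$ and all words $M$ of length $k\leq\ell$.}
\end{equation}

\emph{Norms and long words.} Take $U=I$ in \eqref{short}. Since $\Delta$ is diagonal, $\|\Delta\|\leq\xi_0$. Since $F$ is symmetric and $\sqrt n\leq2^\ell$,
\[
\|F\|^\ell=\|F^\ell\|\leq\sqrt n\,\|F^\ell\|_{\ti}\leq(2\xi_0)^\ell .
\]
For a word of length $k>\ell$ we have $2^k\|V\|_{\ti}\geq\sqrt n\|V\|_{\ti}\geq1$, and so
\[
\|MV\|_{\ti}\leq\|M\|\leq(2\xi_0)^k\leq(4\xi_0)^k\|V\|_{\ti}.
\]
The lemma holds with $\xi=4\xi_0$.
\end{proof}

\subsection{Proof of Lemma \ref{rows}}

\begin{proof}
Write $\lambda=|\lambda_K|$. The matrix $\Lp$ is similar to the nonnegative matrix $\Dp^{-1}\Omega$, whose row sums are at most $\min(1,\delta_{\max}/t)$. So $\lambda\leq1$ and $\varepsilon\geq\sqrt{\log(n)/\delta_{\max}}$. For small $c$, Lemma \ref{words} therefore applies, with $\xi\leq\xi/\lambda=C\varepsilon\leq1/8$. We work on its event.

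The matrix $D_\tau=\Dp(I+\Delta)$ is positive definite, and
\[
L_\tau=S(\Lp+F)S,\qquad S=(I+\Delta)^{-1/2}.
\]
Here $S$ is diagonal, and $\|S-I\|$ and $\|S^{-1}-I\|$ are at most $\xi$. By Weyl's inequality, the $K$-th singular value of $L_\tau$ is at least $(\lambda-\xi)/(1+\xi)\geq\lambda/2$. Thus $\|\hat E^{-1}\|\leq2/\lambda$.

Put $X=S\hat V$. The equation $L_\tau\hat V=\hat V\hat E$ becomes $(\Lp+F)X=(I+\Delta)X\hat E$, that is,
\begin{equation}\label{fixed}
X=VH+\mathcal{T}(X),\qquad\text{where } H=EV'X\hat E^{-1},\quad\mathcal{T}(Z)=FZ\hat E^{-1}-\Delta Z .
\end{equation}
The linear map $\mathcal{T}$ satisfies $\|\mathcal{T}(Z)\|\leq(3\xi/\lambda)\|Z\|$.

It follows that $\|\hat V-VH\|\leq\|\hat V-X\|+\|\mathcal{T}(X)\|\leq C\varepsilon$. The singular values of $H$ are those of $VH$, so they lie within $C\varepsilon$ of one. Replacing them by ones gives an orthogonal matrix $\mathcal{O}$ with $\|H-\mathcal{O}\|\leq C\varepsilon$. Hence both $\hat V$ and $X$ are within $C\varepsilon$ of $V\mathcal{O}$, which proves the first bound. For the second, compare
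\[
\hat E=X'(\Lp+F)X\qquad\text{with}\qquad\mathcal{O}'E\mathcal{O}=(V\mathcal{O})'\Lp(V\mathcal{O}),
\]
and use $\|\Lp\|=\|E\|$ and $\|F\|\leq C\varepsilon\lambda\leq C\varepsilon\|E\|$.

Since $\mathcal{T}$ is a contraction, \eqref{fixed} gives $X-VH=\sum_{k\geq1}\mathcal{T}^k(VH)$. The $k$-th summand consists of $2^k$ terms $\pm MVH\hat E^{-j}$, where $M$ is a word of length $k$ and $0\leq j\leq k$. The random factor $H\hat E^{-j}$ stands on the right, so only its spectral norm matters, and this is at most $\|H\|(2/\lambda)^k$. By Lemma \ref{words},
\[
\|X-VH\|_{\ti}\leq\|H\|\,\|V\|_{\ti}\sum_{k\geq1}(4\xi/\lambda)^k\leq C\varepsilon\|V\|_{\ti}.
\]
In particular $\|X\|_{\ti}\leq C\|V\|_{\ti}$. As $S$ is diagonal, the third bound follows from
\[
\hat V-V\mathcal{O}=(S^{-1}-I)X+(X-VH)+V(H-\mathcal{O}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{corners}}

\begin{proof}
(1) The vector $w=bQ'g$ has unit norm and satisfies $Qw=b\one$. So $s_iw=b\|y_i\|_1\geq b$ for all $i$, and therefore $\hat b\geq b-\varpi$. By (I2), every corner is one of the $s_i$, so
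\[
z_k:=Q_k\hat w-\hat b+\varpi\geq0 .
\]
The weights $b^2g(k)$ are positive and sum to one, and
\[
0\leq\sum_kb^2g(k)z_k=b\,w'\hat w-\hat b+\varpi\leq b-\hat b+\varpi\leq2\varpi .
\]
Hence $\hat b\leq b+\varpi$ and $z_k\leq2\varpi/(\eta b^2)$. If $i$ is pure in community $k$, then $\hat s_i\hat w\leq Q_k\hat w+\varpi=\hat b+z_k$. With Lemma \ref{cone}(3), this gives the bound on $\gamma_*$.

(2) The assumption on $r$ implies $r\leq b/12$ and $\varpi\leq b/400$. We first show that every row $\hat s_i$ in the slab of width $\gamma$ is within $r$ of a corner. Since all $z_k\geq0$,
\[
(\hat b-\varpi)\|y_i\|_1\leq s_i\hat w\leq\hat b+\gamma+\varpi .
\]
As $\hat b-\varpi\geq b/2$, this gives $\|y_i\|_1-1\leq2(\gamma+2\varpi)/b$. Both $s_i=\sum_ly_i(l)Q_l$ and the $Q_l$ are unit vectors, so
\[
\sum_ly_i(l)\|s_i-Q_l\|^2=2(\|y_i\|_1-1)\leq4(\gamma+2\varpi)/b .
\]
Let $Q_k$ be a corner nearest to $s_i$. For $l\neq k$ we have $\|s_i-Q_l\|\geq\|Q_k-Q_l\|/2\geq b/\sqrt2$. Therefore
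\[
\mu:=\sum_{l\neq k}y_i(l)\leq8(\gamma+2\varpi)/b^3\leq8q^3(\gamma+2\varpi).
\]
Now $\|s_i-y_i(k)Q_k\|\leq\mu$, which also forces $|1-y_i(k)|\leq\mu$. Thus $\|\hat s_i-Q_k\|\leq2\mu+\varpi\leq r$.

So the slab lies in the $K$ balls of radius $r$ around the corners. Two points of the same ball are at distance at most $b/6<\hat b$. Points of different balls are at distance at least $(\sqrt2-1/6)b>\hat b$.

For any width in $[\gamma_*,\gamma]$, the slab meets every ball. Farthest-first seeding then puts one seed in each ball, and every row is assigned to the seed of its own ball. The cluster means stay in the balls by convexity, so the K-means iterations do not change this partition. Step 3 thus returns one row from each ball.

In particular, the adaptive rule stops at a width no larger than $\gamma_*$. The $K$ rows that it returns lie in the balls and are at mutual distances at least $\hat b$, so again there is one in each ball.
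\end{proof}

\subsection{Proof of Lemma \ref{recon}}

\begin{proof}
We use parts (1) and (2) of Lemma \ref{cone}. Since $\|\hat Q-Q\|\,\|Q^{-1}\|\leq qr\leq1/2$, the matrix $\hat Q$ is invertible and $\|\hat Q^{-1}\|\leq2q/\sqrt K$. Let $\hat y_i=\max(\hat s_i\hat Q^{-1},0)$. We have
\[
\hat s_i\hat Q^{-1}-y_i=\big(\hat s_i-s_i+y_i(Q-\hat Q)\big)\hat Q^{-1},
\]
and the bracket has norm at most $r+r\|y_i\|_1\leq2r\|y_i\|_1$. Taking positive parts does not increase the distance to $y_i\geq0$, so $\|\hat y_i-y_i\|_1\leq4qr\|y_i\|_1$. Next,
\[
|\hat Q_k\hat E\hat Q_k'-J_k^2|=|\hat Q_k(\hat E-E)\hat Q_k'+(\hat Q_k-Q_k)E(\hat Q_k+Q_k)'|\leq3r\|E\|\leq3q^2rJ_k^2 .
\]
So $\hat J_k$ is well defined, $|\hat J_k-J_k|\leq3q^2rJ_k$, and $\hat J_k\leq2J_k$. Using $\kappa(J)\leq q$, we get
\[
\|\hat y_i\hat J-y_iJ\|_1\leq\|(\hat y_i-y_i)\hat J\|_1+\|y_i(\hat J-J)\|_1\leq(8+3)q^2r\|y_iJ\|_1<\|y_iJ\|_1 .
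\]
Hence $\hat y_i\hat J\neq0$. The vectors $\hat\pi_i$ and $\pi_i$ are the $l_1$ normalizations of $\hat y_i\hat J$ and $y_iJ$, so \eqref{normalize} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The $l_1$ error is always at most $2$, and $\gamma_*\leq1$ because $\hat b\geq0$. We may therefore assume $q^2\varepsilon\leq c$. On the event of Lemma \ref{rows}, replace $(V,E)$ by $(V\mathcal{O},\mathcal{O}'E\mathcal{O})$, to which Lemma \ref{cone} applies equally. By part (2) of that lemma,
\[
\|\hat V(i,:)-V(i,:)\|\leq Cq^2\varepsilon\|V(i,:)\|<\|V(i,:)\| .
\]
So the $\hat s_i$ are well defined. By \eqref{normalize} and Lemma \ref{rows}, for $\varpi=Cq^2\varepsilon$ with $C$ large enough,
\begin{equation}\label{input}
\max_i\|\hat s_i-s_i\|\leq\varpi,\qquad\|\hat E-E\|\leq\varpi\|E\|,\qquad\|\hat V-V\|\leq\varpi .
\end{equation}
Lemma \ref{corners}(1) gives $\gamma_*\leq Cq^4\varepsilon$.

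Let $\gamma\geq\gamma_*$ and $r=17q^3(\gamma+2\varpi)$, taking $\gamma=\gamma_*$ in the adaptive case. If $r\leq1/(12q^2)$, then Lemmas \ref{corners}(2) and \ref{recon} bound the error by $22q^2r$, after a permutation of the columns of $\hat\Pi$. Otherwise the error is at most $2<24q^2r$. In both cases it is at most $C(q^5\gamma+q^7\varepsilon)$. For $\gamma=\gamma_*$ this is at most $Cq^9\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{orig}}

\begin{proof}
Write $\kappa=\kappa(\Pi'\Pi)$ and
\[
\rho=\frac{\theta_{\max}}{\theta_{\min}},\qquad
\nu=\frac{\tau+\delta_{\max}}{\tau+\delta_{\min}},\qquad
\omega=\frac{\sqrt{\log(n)}}{\theta_{\min}|\lambda_K(P)|\sqrt{\lambda_K(\Pi'\Pi)}} .
\]
We have $\tilde\theta_{\max}^2\leq\theta_{\max}^2/(\tau+\delta_{\min})$ and $\tilde\theta_{\min}^2\geq\theta_{\min}^2/(\tau+\delta_{\max})$. Also $\delta_{\max}\leq n\theta_{\max}^2$ and $n=\|\Pi\one\|^2\leq K\lambda_1(\Pi'\Pi)$. With the bound on $|\lambda_K|$ in Lemma \ref{cone}(2), these give $q\leq\rho\sqrt{\nu K\kappa}$ and $\varepsilon\leq\rho\nu\sqrt{K\kappa}\,\omega$. Since $\|\theta\|_1\geq n\theta_{\min}\geq\pi_{\min}\theta_{\min}$,
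\[
q^{10}\varepsilon\leq\rho^{11}\nu^{6}K^{5.5}\kappa^{5.5}\omega
\leq\rho^{18}\nu^{9}K^{7}\kappa^{5.5}\frac{\|\theta\|_1}{\theta_{\min}\pi_{\min}}\,\omega=\mathcal{R}_n .
\]
Apply Theorem \ref{main} with $a=4\alpha$, noting that $n^{-4\alpha}=o(K^{4\beta}/n^{4\alpha-1})$ and $\|\cdot\|\leq\|\cdot\|_1$. This proves the claim for the adaptive width and for every width with $\gamma_*\leq\gamma=O(\mathcal{R}_n/q^5)$.

It remains to check that $\gamma_{\mathrm{th}}$ is such a width. As before, we may assume that $q^2\varepsilon\leq c$ and that \eqref{input} holds. Then $\varpi_2:=\max_i\|\hat s_i\hat V'-s_iV'\|\leq2\varpi$, and Lemma \ref{cone} gives
\[
\gamma_{\mathrm{th}}\leq6q^3\varpi_2\leq Cq^5\varepsilon\leq C\mathcal{R}_n/q^5 .
\]
The proof of Lemma \ref{corners}(1) does not depend on the dimension of the rows. Apply it to the rows $s_iV'$ and $\hat s_i\hat V'$, with corners $Q_kV'$ and maximizer $\hat V\hat w$. These isometric embeddings leave $\eta$, $b$, $\hat b$ and $\gamma_*$ unchanged. Since $\|Q^{-1}\|\geq1$, we obtain $\gamma_*\leq2\varpi_2/(\eta b^2)\leq\gamma_{\mathrm{th}}$.
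\end{proof}

\end{document}
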